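# Locally Bayesian Learning in Social Quilts: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a finite, connected, undirected network receive informative, conditionally independent signals and report their beliefs to their neighbors. Each updates as if her local network were the whole network. Li and Tan (2020) show that all agents learn correctly, in every period and for every sequence of signals, exactly when the network is a *social quilt*, in which every circle is a clique. This paper gives a short, self-contained proof. In a social quilt, the estimates attached to a clique, of any order, contain a signal exactly when it has reached every member of the clique. One induction verifies this formula. In any other network the same induction stops at some link, and an agent on that link double counts.

JEL: D03, D83, D85

Keywords: locally Bayesian learning, social quilts, block graphs, double counting

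## 1 Introduction

A person who hears the same story from two friends must decide whether she has one piece of evidence or two. If she sees one friend tell the other, she can discount the repetition. If both heard it from someone she does not know, she may count it twice. Li and Tan (2020) model this problem with *locally Bayesian* agents, who remember every report and use Bayes' rule, but who think the network ends with their own neighbors. Their main result is that such agents always use the available signals correctly if and only if the network is a *social quilt*.

Their proof treats the two directions separately.[^1] For sufficiency, they derive a recursion for the signals that agents extract from one another. They remove its error term with consistency lemmas for higher-order beliefs, and then follow a signal link by link. For necessity, they show that every other network has a chordless circle of four or more agents or violates a local symmetry condition. They then appeal to a separate long-run analysis of each defect.

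This paper obtains both directions from one calculation. Follow a single signal, and let $c_t^K$ be the number of copies of it in the period-$t$ estimates attached to a clique $K$. For a one-agent clique these estimates are her report, and for larger cliques they are higher-order beliefs. The key step is to guess all these numbers at once: *$c_t^K$ is one if the signal has reached every member of $K$, and zero otherwise.* Under this guess $c_t^{K\cup\{h\}}=c_t^Kc_t^h$, and the learning rule factors:

$$c_{t+1}^K=c_t^K+(1-c_t^K)\times\#\{\text{informed agents whom every member of }K\text{ observes}\}.$$

The guess therefore reproduces itself as long as each clique first hears the signal from exactly one agent. This always happens in a social quilt. In any other network it fails for some source, and the first failure leads to a double count. The argument needs no recursion for extracted signals, no classification of defects, and no long-run analysis.

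[^1]: The result is their Proposition 2. All numbering and all comparisons of proofs refer to their version of March 30, 2019. There, necessity is deduced from Propositions 3 and 4, each of which assumes one defect and rules out the other. The proof below also covers networks with both.

### Literature review

The model, the learning rule and the characterization are due to Li and Tan (2020), whose proof is the only earlier one I know. I also take from them the ideas of following one signal at a time and of sorting agents by distance from its source. None of their results is assumed. What this paper adds is the product formula for estimates of all orders and its use in both directions. Li and Tan (2021) study learning in social quilts when agents have a limited depth of reasoning.

Subtracting shared information on each link is also the principle of the channel filter of Grime and Durrant-Whyte (1994). Like belief propagation (Pearl (1988)), it is exact on trees. Cantwell and Newman (2019) extend message passing to networks with short loops. For fully Bayesian agents who know the network, Hązła, Jadbabaie, Mossel, and Rahimian (2021) use induction on distance to give a sufficient condition for learning all signals within reach.

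Graph theorists call social quilts *block graphs* (Harary (1963), Howorka (1979)). Lemma 1 below is an elementary description of these graphs, for which I claim no novelty. Asking that a clique have a common neighbor closer to a given source is a variant of the triangle condition of metric graph theory (Bandelt and Chepoi (2008)).

Sections 2 and 3 give the model and the learning rule. Section 4 states the result and treats social quilts, and Section 5 treats all other networks. The Appendix contains the proofs.

## 2 The model

### 2.1 Network and beliefs

A finite set of agents $g$ is joined by a set $G$ of undirected links. The network is connected, $d(i,j)$ is the distance between $i$ and $j$, and $D$ is the diameter. A *circle* is a cyclic sequence of at least three distinct agents, each linked to the next. A *clique* is a nonempty set of pairwise linked agents, so a single agent is a clique.

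Let $g_i$ consist of agent $i$ and her neighbors. Together with the links among its members, it is her *local network*. For a clique $K$, write

$$g_K=\bigcap_{i\in K}g_i\qquad\text{and}\qquad Kh=K\cup\{h\}.$$

If $h\in g_K$, then $Kh$ is a clique and $g_{Kh}=g_K\cap g_h$. The cliques $\{i\}$ and $\{i,j\}$ are abbreviated to $i$ and $ij$.

ASSUMPTION **1.** *Each agent takes her local network to be the whole network, and it is common knowledge that agents do so.*

### 2.2 Signals and communication

The state is uniformly distributed on $\{s_1,\ldots,s_N\}$. At the end of each period $t=0,1,\ldots$, agent $i$ privately observes a signal $x_t^i$. Signals are independent across agents and periods given the state. Let $\boldsymbol\alpha_t^i$ be the vector with entries $\log\Pr(x_t^i\mid s_n)-\log\Pr(x_t^i\mid s_N)$.

Before a period $T\in\{1,2,\ldots,\infty\}$, each signal takes finitely many values, all with positive probability in every state. It is *informative*, meaning that $\boldsymbol\alpha_t^i$ takes at least two values. From period $T$ on, $\boldsymbol\alpha_t^i=\mathbf 0$. Each agent knows her own signal distribution. It is common knowledge that she considers any vector of log-likelihood ratios possible for another agent's signal.[^2]

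In each period $t\ge1$, agent $i$ forms a posterior from the signals and reports she saw before $t$. Her *estimates* $\boldsymbol\beta_t^i$ are her posterior log-odds of each state against $s_N$. All agents then report their estimates to their neighbors simultaneously.

[^2]: Li and Tan draw the signal distributions at random to obtain this full-support property. Their signals are then informative with probability one. Informativeness is used here only for necessity, which is false if no signal carries information.

## 3 The learning rule

### 3.1 Estimates of all orders

Take a clique $K=\{i,j,\ldots,l\}$ with at least two members. Its *higher-order estimates* $\boldsymbol\beta_t^K$ are what $i$ thinks $j$ thinks $\ldots$ $l$ would report in period $t$ if $x_{t-1}^l$ were uninformative. Set $\boldsymbol\alpha_t^K=\mathbf 0$ for such cliques. Li and Tan's learning rule, their expressions (2)–(5), then fits in one line.

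OBSERVATION **1.** *Under Assumption 1, $\boldsymbol\beta_t^K$ does not depend on the order of the agents in $K$. For every clique $K$, $\boldsymbol\beta_1^K=\boldsymbol\alpha_0^K$, and for $t\geq 1$,*

$$\boldsymbol\beta_{t+1}^K=\boldsymbol\beta_t^K+\sum_{h\in g_K}\left(\boldsymbol\beta_t^h-\boldsymbol\beta_t^{Kh}\right)+\boldsymbol\alpha_t^K.\tag{1}$$

Each term of the sum is the unexpected part of a report, which is treated as new evidence. For completeness, the Appendix derives (1) from Bayes' rule.

### 3.2 Counting copies of a signal

Fix an agent $r$, the *source*. Define integers $c_t^K=c_t^K(r)$ by

$$c_1^K=\mathbb 1\{K=\{r\}\},\qquad c_{t+1}^K=c_t^K+\sum_{h\in g_K}\left(c_t^h-c_t^{Kh}\right).\tag{2}$$

Then

$$\boldsymbol\beta_t^K=\sum_{r\in g}\sum_{\tau=0}^{t-1}c_{t-\tau}^K(r)\,\boldsymbol\alpha_\tau^r,\tag{3}$$

because the right side satisfies (1) and has the same initial values. Thus $c_t^i(r)$ counts the copies of a signal of $r$ in agent $i$'s report, $t$ periods after $r$ observed it.

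## 4 When is every signal counted once?

A signal observed by $r$ in period $\tau$ enters her report in period $\tau+1$ and travels at most one link per period. It can be in agent $i$'s period-$t$ report only if $d(r,i)<t-\tau$. The benchmark is the Bayesian posterior given all such signals.

DEFINITION **1.** *Agent $i$'s learning is **strongly efficient** if, for every sequence of realized signals and every $t\ge1$,*

$$\boldsymbol\beta_t^i=\sum_{r\in g}\sum_{\tau=0}^{t-1}\mathbb 1\{d(r,i)<t-\tau\}\,\boldsymbol\alpha_\tau^r.\tag{4}$$

DEFINITION **2.** *The network is a **social quilt** if the agents on each circle form a clique.*

PROPOSITION **1** (Li and Tan). *In the model of Section 2, if the network is a social quilt, then every agent's learning is strongly efficient. If it is not, then (4) fails for some sequence of realized signals, some agent, and some period $t\le D+2$.*

The bound $D+2$ is a by-product of the proof. Comparing (3) with (4), the task is to decide when $c_t^i(r)=\mathbb 1\{d(r,i)<t\}$.

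### 4.1 A social quilt seen from the source

Fix a source $r$. The *depth* of agent $i$ is $d(i)=d(r,i)$. The depth of a clique, and in particular of a link, is $d(K)=\max_{i\in K}d(i)$.

For each $i\ne r$, choose a *parent* $p(i)$, a neighbor of depth $d(i)-1$. These choices form a shortest-path tree rooted at $r$. Distinct agents with the same parent are *siblings*. A link of the network is a **cross link** if it joins neither a parent and child nor two siblings. Fix one such tree for each source, in any way.

LEMMA **1.** *The network is a social quilt if and only if no source has a cross link.*

### 4.2 A formula for all the estimates

An *informant* of a clique $K$ is an agent $h\in g_K$ with $d(h)<d(K)$. Let $n(K)$ be the number of informants of $K$. Let $m$ be the least depth of a cross link, with $m=\infty$ if there is none.

LEMMA **2.** *For every clique $K$ and every integer $t$ with $1\le t\le m$,*

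$$c_t^K=\mathbb 1\{d(K)<t\},\tag{5}$$

*and*

$$c_{t+1}^K=\begin{cases}1&\text{if }d(K)<t,\\ n(K)&\text{if }d(K)=t,\\ 0&\text{if }d(K)>t.\end{cases}\tag{6}$$

Intuitively, until the signal meets a cross link, each clique hears it from one agent, the parent of its deepest members. In a social quilt $m=\infty$ for every source, so (5) holds forever and learning is strongly efficient.

## 5 When some signal is counted twice

If there is a cross link, expression (6) still gives every count in period $m+1$. One more step of the rule is enough to find an error.

LEMMA **3.** *If $m<\infty$ and $ij$ is a cross link of depth $m$, then $c_t^i\ge2$ or $c_t^j\ge2$ for some $t\in\{m+1,m+2\}$.*

There are two ways this can happen. An agent may hear the signal from two informants at once, as in Li and Tan's four-agent examples. Or two linked agents may hear it from different parents, and each then takes the other's report as news.

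EXAMPLE **1.** *Five agents form the circle $(12345)$ with no other links, and the source is agent 1.*

The only cross link is $34$, so $m=2$. Agents 3 and 4 each have one informant, but the pair has none. In period 3 both report the signal and neither expects the other to do so. In period 4 both count it twice.

| | $c_t^1$ | $c_t^2=c_t^5$ | $c_t^3=c_t^4$ | $c_t^{23}$ | $c_t^{34}$ |
|---|---|---|---|---|---|
| $t=1$ | 1 | 0 | 0 | 0 | 0 |
| $t=2$ | 1 | 1 | 0 | 0 | 0 |
| $t=3$ | 1 | 1 | 1 | 1 | 0 |
| $t=4$ | 1 | 1 | 2 | 1 | 2 |

Table 1: Counts in a five-agent circle

## 6 Conclusion

Reports and higher-order estimates obey the same recursion, which has a zero-one solution until the signal meets a cross link. This gives both directions of Li and Tan's characterization. Lemmas 2 and 3 also apply to each source separately. In any connected network, everyone counts agent $r$'s signals exactly once, from the earliest possible period onward, if and only if $r$ has no cross link. The argument stops at the first error, so it does not replace Li and Tan's further results on echo chambers and long-run opinion swings.

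## A Appendix: The learning rule and proofs

### A.1 Deriving the learning rule

This subsection rederives Li and Tan's Proposition 1. A reader who takes (1) as the definition of the agents' behavior can skip it.

**Proof of Observation 1:** Consider an agent $l$, real or imagined by another agent, who takes a set $U$ with $l\in U\subseteq g_l$ to be the whole network. We show by induction that her period-$t$ estimates, with her latest signal left out, are a function $\mathbf F_t(U)$ of the reports made in $U$ before $t$, the same for every such $l$. We also show that she believes $\mathbf F_t(U)$ to be the sum of $\boldsymbol\alpha_\tau^h$ over $h\in U$ and $\tau\le t-2$. Both claims hold at $t=1$, with $\mathbf F_1(U)=\mathbf 0$.

Suppose they hold at $t$. By Assumption 1, she thinks that each $h\in U$ takes $U\cap g_h$ to be the whole network, and hence reports $\mathbf F_t(U\cap g_h)+\boldsymbol\alpha_{t-1}^h$. She can compute the first term, and she considers any value of the second possible. In her view, then, the period-$t$ reports reveal the vectors $\boldsymbol\alpha_{t-1}^h$ and nothing more. Conditional independence and Bayes' rule give

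$$\mathbf F_{t+1}(U)=\mathbf F_t(U)+\sum_{h\in U}\left(\boldsymbol\beta_t^h-\mathbf F_t(U\cap g_h)\right),$$

which proves both claims at $t+1$.

Applying Assumption 1 along the members of $K$, in any order, gives $\boldsymbol\beta_t^K=\mathbf F_t(g_K)$ when $|K|\ge2$. For these cliques, the display with $U=g_K$ is (1). For a single agent, $\boldsymbol\beta_{t+1}^i=\mathbf F_{t+1}(g_i)+\boldsymbol\alpha_t^i$. In the display with $U=g_i$, the term $\mathbf F_t(g_i)$ and the term for $h=i$ add up to $\boldsymbol\beta_t^i$, which again gives (1). The initial values follow from $\mathbf F_1=\mathbf 0$. ∎

### A.2 Proofs

**Proof of Lemma 1:** Suppose the network is a social quilt, and fix a source. A link $ij$ outside the tree forms a circle with the tree path from $i$ to $j$. Let $a$ be the agent of least depth on that path. The circle is a clique, so $i$ and $j$ have depth at most $d(a)+1$. Each of them is therefore $a$ or a child of $a$, and $ij$ is not a cross link.

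Conversely, suppose two distinct unlinked agents $r$ and $i$ lie on a circle. Take $r$ as the source, so that $a=p(i)\ne r$. Let $A$ be the set of proper descendants of $a$. It contains $i$ but not $r$. One of the two arcs of the circle from $i$ to $r$ avoids $a$, so some link joins a member of $A$ to an agent outside $A\cup\{a\}$. The parent, children and siblings of a member of $A$ all lie in $A\cup\{a\}$. Hence this link is a cross link. ∎

**Proof of Lemma 2:** Expression (5) holds at $t=1$, since $\{r\}$ is the only clique of depth zero. Suppose it holds for all cliques at some $t\le m$. Since $d(Kh)=\max\{d(K),d(h)\}$, we have $c_t^{Kh}=c_t^Kc_t^h$, and (2) becomes

$$c_{t+1}^K=c_t^K+(1-c_t^K)\,\#\{h\in g_K:d(h)<t\}.$$

Every $h\in g_K$ has depth at least $d(K)-1$, so this is (6).

If $t<m$, we obtain (5) at $t+1$ once we show that $n(K)=1$ whenever $d(K)=t$. Take $i\in K$ of depth $t$. No link of depth $t$ is a cross link, so every neighbor of $i$ of depth at most $t$ is $p(i)$ or a sibling of $i$. Hence only $p(i)$ can be an informant of $K$. She is one, because every member of $K$ is $p(i)$ or a child of $p(i)$. ∎

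**Proof of Lemma 3:** Label the link so that $d(j)\le d(i)=m$, and use (6) with $t=m$ throughout. We may assume $c_{m+1}^i\le1$ and $c_{m+1}^j\le1$, as otherwise we are done. Then $p(i)$ is the only informant of $i$, and $c_{m+1}^i=1$. Since $j\ne p(i)$, agent $j$ also has depth $m$, and $p(j)$ is his only informant. An informant of $ij$ would be an informant of both agents, and $p(i)\ne p(j)$. Hence $n(ij)=0$.

By (2),

$$c_{m+2}^i=1+\sum_{h\in g_i}\left(c_{m+1}^h-c_{m+1}^{ih}\right).$$

If $d(h)>m$, the term for $h$ is $0-0$. If $d(h)\le m$, the term is nonnegative, because $c_{m+1}^h\ge1$ (an agent's parent is her informant) and $c_{m+1}^{ih}=n(ih)\le n(i)=1$. The term for $h=j$ is $1-0$. Therefore $c_{m+2}^i\ge2$. ∎

**Proof of Proposition 1:** In a social quilt, Lemma 1 gives $m=\infty$ for every source. Substituting (5) into (3) yields (4).

In any other network, Lemmas 1 and 3 give a source $r$, an agent $i$ and a period $t\le D+2$ with $c_t^i(r)\ge2$. By (3), the difference between the two sides of (4) is a linear combination of the signal vectors, with fixed coefficients, and the coefficient of $\boldsymbol\alpha_0^r$ is at least one. Take two sequences of signals that differ only in $x_0^r$ and give different values of $\boldsymbol\alpha_0^r$. The difference cannot vanish for both, so (4) fails for at least one of them. ∎
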